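\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=1.25in]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tb}{\bar t}
\newcommand{\nmax}{n_{\max}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\size}[1]{\langle #1\rangle}
\newcommand{\tod}{\overset{d}{\rightarrow}}

\title{Inference in judge designs with multidimensional clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Cases in judge designs are often clustered in several dimensions at once. Jackknife estimators that remove the resulting many instrument bias are known to be consistent, but their distribution theory covers only one clustering dimension. We prove asymptotic normality for any number of dimensions, and we construct a variance estimator that is exactly unbiased and consistent. The resulting test allows for weak instruments, heterogeneous effects, many control variables and growing clusters, and it needs four moments. Under a leverage condition the largest cluster may grow at any rate below the fourth root of the number of judges, or below the cube root of the sample size if the instruments are strong. Neither rate can be relaxed, even with a single clustering dimension. We also show that a variance estimator proposed earlier for this setting can be inconsistent.
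\end{abstract}

\section{Introduction}
Judge designs instrument a decision by the identity of the person who takes it. Two features complicate their analysis. There are many judges, so that two stage least squares (2SLS) has a many instrument bias. Moreover, the cases depend on each other in overlapping ways, for instance because they concern the same defendant or are heard in the same shift.

\citet{lw} document that most published judge designs imply more than one clustering dimension, and they propose two estimators. The multidimensional cluster jackknife instrumental variable estimator (MD CJIVE) deletes from 2SLS all pairs of cases that share a cluster. The fixed effect (FE) CJIVE handles many control variables, but permits general dependence in one dimension only. Their theorems state that both estimators are consistent. For the MD CJIVE the necessary laws of large numbers are assumed, and no limit distribution is derived for either estimator.

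In this paper we strengthen these theorems to feasible inference. We treat every estimator that gives zero weight to pairs of cases with a common cluster. This class contains the two estimators above and a combination of them, which has many controls and general dependence in all dimensions.

We first obtain a rate of convergence from second moments alone. Next, we show that the score is asymptotically normal and that its variance can be estimated without bias. A single ratio governs both the normal approximation and the error of the variance estimator. When it tends to zero, the score test has correct asymptotic size, however weak the instruments are. When the estimator is also consistent at our rate, the usual confidence interval is valid.

Finally, we compare with one dimensional clustering. The cluster sizes that our conditions permit cannot be increased even if there is only one dimension. In the worst case the additional dimensions therefore cost nothing in terms of rates. They do change the variance formula. The estimator that \citet{lw} suggest for the MD CJIVE counts some terms twice, and in an example it converges to half the true variance.

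\paragraph{Literature review}
For independent data, \citet{chao12} derive the distribution of the jackknife estimator and \citet{ms} give a weak identification robust test. \citet{chao23} add fixed effects. \citet{as} introduce leave-three-out variance estimation, which \citet{yap25} uses to allow for heterogeneous effects.

For one clustering dimension the jackknife is due to \citet{lig} and \citet{flm}. \citet{wsg} prove normality of the CJIVE and estimate its variance. With $n$ cases, $l$ controls and largest cluster size $\nmax$, they assume strong instruments, eight moments, $\nmax^6=o(n)$ and $\nmax l=o(\sqrt n)$. \citet{msj} give a central limit theorem for quadratic forms in independent clusters.

The closest paper is \citet{kmwz}, who allow for weak instruments, heterogeneous effects and many controls, and prove consistency of a leave-three-clusters-out variance estimator. Our variance estimator carries their idea over to overlapping clusters. All these papers split the sample into independent blocks. With two dimensions there may be no such split, because any two cases can be linked by a chain of clusters.

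For multiway clustered sums, \citet{yap24} justifies the standard errors of \citet{cgm} without exchangeability. Regressions with many regressors are studied in the preprint \emph{Variance estimation with multi-way clustering and many regressors} (arXiv:2612.28905). Our statistic is quadratic in the errors, and we know of no earlier limit theorem or consistent variance estimator for it under multidimensional clustering.

Our proofs borrow several tools. We use a Stein coupling \citep{cr} in the characteristic function form of \citet{tik}. That the third cumulant need not be bounded directly is an idea from \citet{jan88}. We bound the variance of a polynomial by its expected derivatives, as \citet{aw} do for independent variables, and we derive this bound from the diagram formula for Wick products \citep{lm}.

\paragraph{Outline}
Section~\ref{s:model} gives the model and Section~\ref{s:fe} the estimators. Section~\ref{s:var} constructs the variance estimator. Section~\ref{s:inf} presents the main results and Section~\ref{s:comp} the comparison with one dimensional clustering. Section~\ref{s:end} concludes. The theorems and their proofs are in the appendices.

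\paragraph{Notation}
$P_B$ projects on the columns of $B$, $M_B=I-P_B$ and $\odot$ is the elementwise product. For a vector, matrix or array, $\|\cdot\|$ is the root of the sum of the squared entries, and $\|\cdot\|_{L^s}$ is the $L^s$ norm of that quantity. The spectral norm is $\|\cdot\|_2$. For a set of cases $J$, $v_J$ is $v$ with the entries outside $J$ set to zero and $B_{JJ}$ is a principal submatrix. We write $\bar C$ for a constant that does not depend on $n$, $a\lesssim b$ for $a\le\bar Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

\section{Model and clustering}\label{s:model}
For $n$ cases we observe outcomes $y$, decisions $X$, an $n\times k$ matrix of instruments $Z$ and an $n\times l$ matrix of controls $W$. We treat $(W,Z)$ as fixed and of full column rank, and we write $P=P_{W,Z}$ and $M=I-P$. The model is
\begin{equation}
\begin{split}
y&=X\beta+Z\gamma+W\Gamma_2+\varepsilon,\\
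X&=Z\Pi+W\Gamma_1+\eta .
\end{split}
\end{equation}
All quantities may change with $n$, and $X$ need not be binary. With $\gamma=0$ this is the model of \citet{lw}. The term $Z\gamma$ allows for heterogeneous effects, under which the reduced form need not be proportional to the first stage. Let $e=y-X\beta$, $\mu=\E X$ and $\nu=\E e$, so that $M\mu=M\nu=0$.

We call two cases \emph{neighbours} if they share a cluster in some dimension. Let $N_i$ be the set of neighbours of $i$, including $i$, and let $D=\max_i|N_i|$. With $C$ dimensions, $\nmax\le D\le C\nmax$. For a list of cases we take unions, as in $N_{ipq}=N_i\cup N_p\cup N_q$. We only use that the neighbour relation is symmetric and reflexive, so the results also cover any other known dependency graph.

\begin{assumption}\label{a:dep}
The errors have mean zero and variances at most $\bar C$. If no case in $J$ is a neighbour of a case in $J'$, then $\{\varepsilon_i,\eta_i\}_{i\in J}$ and $\{\varepsilon_i,\eta_i\}_{i\in J'}$ are independent.
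\end{assumption}

\citet{lw} state the independence for pairs of cases. We need it for sets, because already the variance of a quadratic form involves four cases.

For a known $n\times n$ matrix $A$, not necessarily symmetric, we consider
\begin{equation}
\hat\beta=\frac{X'Ay}{X'AX}=\beta+\frac{X'Ae}{X'AX}.
\end{equation}

\begin{assumption}\label{a:A}
$A_{ij}=0$ whenever $j\in N_i$, and $\mu'A\nu=0$.
\end{assumption}

Together the two conditions give $\E(X'Ae)=0$. The second holds if $\gamma=0$ and $AW=0$. Under heterogeneous effects it defines the target $\beta=\mu'A\E y/\mu'A\mu$.

\section{Fixed effects}\label{s:fe}
Let $S_{ij}=1$ for neighbours and $S_{ij}=0$ otherwise. If $Z$ consists of judge dummies and there are no controls, the MD CJIVE takes $A=\dddot P=P_Z-S\odot P_Z$.

With controls, such as fixed effects, deleting entries destroys the property $AW=0$. We therefore extend the correction of \citet{chao23}, \citet{lig} and \citet{lw} to overlapping clusters. The \emph{MD FE CJIVE} takes
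\begin{equation}\label{e:H}
A=\tilde P=P_{M_WZ}-MHM,\quad\text{where } H=S\odot H\text{ and } S\odot(MHM)=S\odot P_{M_WZ}.
\end{equation}
This matrix vanishes on neighbours, and $\tilde PP=P_{M_WZ}$. Hence $\tilde PW=0$, and under heterogeneous effects $\beta$ is the 2SLS estimand. With one dimension it gives the FE CJIVE.

In Appendix~\ref{app:ex} we show that \eqref{e:H} has a unique solution if $\lambda=\max_i\|P_{N_iN_i}\|_2<1/2$. This is the analogue of the leverage condition of \citet{hh}. If $\lambda$ stays away from $1/2$, then also $\|H\|^2\lesssim k$.

\section{Leaving out neighbourhoods}\label{s:var}
Let $T=X'Ae$ and $\sigma^2=\var T>0$. We have $\sigma^2=\sum_{p,q}\E[X_pA_{pq}e_q(T-\E T)]$. To estimate it, we replace $\E T$ in term $(p,q)$ by an unbiased estimator that uses no neighbour of $p$ or $q$. This requires that the reduced form remains estimable after a few neighbourhoods are dropped.

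\begin{assumption}\label{a:mom}
$\E X_i^4+\E e_i^4\le\bar C$ for all $i$.
\end{assumption}

\begin{assumption}\label{a:lo}
$\lambda_{\min}(M_{JJ})\ge1/\bar C$ for every set of the form $J=N_{ipq}$.
\end{assumption}

Without controls, Assumption~\ref{a:lo} says that a fixed fraction of each judge's cases lies outside any three neighbourhoods.

For a list $\kappa$ of at most three cases and $J=N_\kappa$, let $Q_\kappa$ be the $n\times n$ matrix that equals $M_{JJ}^{-1}$ on $J\times J$ and zero elsewhere. Thus $Q_\kappa Me$ contains the prediction errors for the cases in $J$ from a regression that omits them. Write $a_i'$ for row $i$ of $A$. Define the matrix $K^{pq}$ by its rows and the matrix $L^{pq}$ by its columns,
\begin{equation}
K^{pq}_{i\cdot}=a_i'Q_{ipq}M,\qquad L^{pq}_{\cdot j}=MQ_{jpq}(A-K^{pq})_{\cdot j}.
\end{equation}
The leave-out estimator of $\E T$ is $X'(A-K^{pq}-L^{pq})e$. At a parameter value $b$ this gives
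\begin{equation}\label{e:V}
\hat V(b)=\sum_{p,q}X_pA_{pq}(y_q-X_qb)\;X'(K^{pq}+L^{pq})(y-Xb).
\end{equation}

\section{Inference}\label{s:inf}
\subsection{Main results}
The strength of the instruments is $r=\mu'A\mu$. We measure the influence of case $i$ by
\begin{equation}
t_i^2=\sum_{B\in\{A,A'\}}\Big[(B\mu)_i^2+(B\nu)_i^2+D\sum_jB_{ij}^2\Big],
\end{equation}
and we define
\begin{equation}
\tb=\max\{\|A\|_2,t_1,\dots,t_n\},\qquad \omega=D\sum_it_i^2,\qquad \delta=\frac{D^2\tb^2\omega}{\sigma^4}.
\end{equation}

In Appendix~\ref{app:con} we show that $\sigma^2\lesssim\omega$, and that $\hat\beta-\beta=O_p(\sqrt\omega/|r|)$ if this ratio tends to zero. With constant effects the MD CJIVE, and the MD FE CJIVE with $\|H\|^2\lesssim k$, are therefore consistent when
\begin{equation}\label{e:cons}
D\sqrt k/r\to0 .
\end{equation}
For the MD CJIVE this replaces the high level assumption of \citet{lw}. For the FE CJIVE they require $\nmax^2/r\to0$ in addition to \eqref{e:cons}. With bounded error variances that condition is thus not needed.

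Our main result, Theorem~\ref{t:main}, holds under Assumptions~\ref{a:dep} to~\ref{a:lo}. In every sample,
\begin{equation}\label{e:r1}
\E\hat V(\beta)=\sigma^2\qquad\text{and}\qquad \E\big[(\hat V(\beta)/\sigma^2-1)^2\big]\lesssim\delta .
\end{equation}
If $\delta\to0$, then without any condition on $r$,
\begin{equation}\label{e:r2}
\frac{X'A(y-X\beta)}{\hat V(\beta)^{1/2}}\tod N(0,1).
\end{equation}
If in addition $\omega/r^2\to0$, then
\begin{equation}\label{e:r3}
\frac{X'AX\,(\hat\beta-\beta)}{\hat V(\hat\beta)^{1/2}}\tod N(0,1).
\end{equation}
Since $\hat V(b)$ is quadratic in $b$, an identification robust confidence set follows from \eqref{e:r2} by solving a quadratic inequality.

\subsection{Primitive conditions}
Let $A$ be $\dddot P$ or $\tilde P$, let $h=\max_iP_{ii}$, and let $\rho=\|A\mu\|^2+\|A\nu\|^2$. For $\tilde P$ and constant effects, $\rho=r$.

\begin{assumption}\label{a:prim}
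(i) $3Dh\le1-1/\bar C$. (ii) The entries of $A\mu$ and $A\nu$ are bounded. (iii) Conditional on some $\sigma$-field, the pairs $(\varepsilon_i,\eta_i)$ are independent and their covariance matrices have eigenvalues at least $1/\bar C$.
\end{assumption}

Part (i) lets $k+l$ be of order $n/D$, hence of order $n$ if the clusters are bounded. It implies Assumption~\ref{a:lo} and the existence of $\tilde P$. Part (ii) bounds the residualised judge effects. Part (iii) says that each case has some noise of its own given the cluster shocks. In Appendix~\ref{app:inf} we show that then
\begin{equation}\label{e:prim}
\delta\lesssim\frac{D^3\rho+D^4k}{(\rho+k)^2}.
\end{equation}
Consequently, \eqref{e:r2} holds under either of the conditions
\begin{equation}\label{e:rates}
D^4=o(\rho+k),\qquad\text{or}\qquad \rho\gtrsim n\text{ and }D^3=o(n).
\end{equation}
With bounded clusters it suffices that the number of judges grows.

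The general result also applies when $k+l\asymp n$ and the clusters grow. Suppose that $\|A\|_2$ and the entries of $A\mu$, $A'\mu$, $A\nu$ and $A'\nu$ are bounded, and that $\sigma^2\gtrsim n$. Then $\tb^2\lesssim D$ and $\omega\lesssim D^2n$, so $\delta\lesssim D^5/n$. This extends to any number of dimensions the rate $\nmax^5=o(n)$ that \citet{kmwz} report for strong dependence in one dimension. For weak dependence within one dimensional clusters they obtain better rates, which we do not reproduce.

\section{Comparison with one dimensional clustering}\label{s:comp}
\subsection{The rates cannot be relaxed}
Neither $o(\cdot)$ in \eqref{e:rates} can be replaced by $O(\cdot)$ without losing normality of $T/\sigma$. Take the MD CJIVE with one dimension and $\gamma=0$. Each judge has four clusters of $D$ cases, and $\mu_i=\pi$ for all $i$. For $i$ in cluster $g$, let $\eta_i$ and $\varepsilon_i$ be $\alpha_g$ and $\alpha_g'$ plus standard normal noise. Each cluster effect equals $\pm\sqrt D$ with probability $1/(2D^2)$ per sign and is zero otherwise. All components are independent. Assumptions~\ref{a:dep} to~\ref{a:prim} hold.

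Here $T$ is a sum of $k$ independent copies of
\[
\frac14\sum_{g\ne g'}\big(\sqrt D(\pi+\alpha_g)+\psi_g\big)\big(\sqrt D\alpha'_{g'}+\psi'_{g'}\big),
\]
where $g,g'\le4$ and the $\psi$'s are standard normal. Each copy has variance $3+9D\pi^2/2$.

First take $\pi=0$ and $k=D^4$, so that $\sigma\asymp D^2$. With probability of order $1/k$, only $\alpha_1$ and $\alpha_2'$ are nonzero and all $\psi$'s lie in $[-1,1]$. The copy then has size $D^2/4+O(D)$. Next take $\pi=1$ and $k=D^2$, so that $\rho\asymp n=4D^3$ and $\sigma\asymp D^{3/2}$. With probability of order $1/k$, only $\alpha_1'$ is nonzero and all $\psi$'s lie in $[-1,1]$. The copy then has size of order $D^{3/2}$.

In both designs $\delta\asymp1$ and the Lindeberg condition fails as $D\to\infty$. By Feller's converse to the central limit theorem, $T/\sigma$ does not converge to $N(0,1)$.

\subsection{The variance formula changes}\label{s:dc}
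\citet[Appendix D.1]{lw} estimate $\sigma^2$ by adding two sums of products $(X_iA_{ij}\hat\varepsilon_j)(X_pA_{pq}\hat\varepsilon_q)$, where $\hat\varepsilon=y-X\hat\beta$. One sum runs over $j\in N_q$, the other over $i\in N_q$ and $j\in N_p$. With one dimension no nonzero term is in both, since $i$ and $j$ would be neighbours. With two dimensions the sums overlap.

For an example, let the judges be independent and give each four cases in a two by two table, whose rows and columns are the clusters. Let the $X_i$ be independent Bernoulli$(1/2)$ variables. Independently of them, let $\varepsilon$ be normal with unit variances, correlation $c$ within rows and columns, and correlation zero otherwise. A judge contributes $T_1+T_2$ to $T$, one term for each diagonal of the table, where $\E T_1^2=\E T_2^2=1/16$ and $\E T_1T_2=c/16$.

At the true errors the two sums add up to $(T_1+T_2)^2+2T_1T_2$ per judge. By the law of large numbers and consistency of $\hat\beta$, the ratio of the estimator to $\sigma^2$ tends to $(1+2c)/(1+c)$ as $k\to\infty$. This equals $1/2$ at $c=-1/3$.

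Without controls and with $\gamma=0$ there is a simple repair for the score test. The estimator
\begin{equation}\label{e:V0}
\sum_{p,q}X_pA_{pq}e_q\sum_{j\in N_p\cup N_q}(A'X)_je_j
\end{equation}
counts each term once and may replace $\hat V(\beta)$ in \eqref{e:r1} and \eqref{e:r2}, without Assumption~\ref{a:lo}. See the end of Appendix~\ref{app:var}.

\section{Concluding remarks}\label{s:end}
We have shown that jackknife estimators for multidimensional clustered data are asymptotically normal, and that their variance can be estimated by leaving out neighbourhoods. This gives tests and confidence intervals for judge designs with many judges, many controls and heterogeneous effects.

Some limitations remain. Assumption~\ref{a:lo} excludes clustering on the judge, as well as fixed effects for groups that lie inside a cluster. A dimension should thus be modelled either by fixed effects or by general dependence. Evaluating \eqref{e:V} directly takes up to $n^3$ inversions of matrices of order at most $3D$, so large data sets call for a faster algorithm. We have not studied the finite sample size of the tests.

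\newpage
\begin{appendices}
\numberwithin{equation}{section}

\section{Existence of the MD FE CJIVE}\label{app:ex}
\begin{lemma}\label{l:ex}
(i) If $\lambda<1/2$, then \eqref{e:H} has a unique solution. It is symmetric and $\|H\|\le\sqrt k/(1-2\lambda)$.
(ii) Assumption~\ref{a:prim}(i) implies Assumption~\ref{a:lo} and $\lambda<1/3$. It also implies that $A=\tilde P$ and $A=\dddot P$ satisfy $\|A\|_2\lesssim1$, $D\|a_i\|^2\lesssim1$ and $\|A\|^2\asymp k$.
\end{lemma}

\begin{proof}
(i) If $H=S\odot H$, then column $j$ of $H$ is supported on $N_j$, so $\|PH\|^2\le\lambda\|H\|^2$. The same holds for $HP$. Hence
\[
\tr(H'MHM)=\|H\|^2-\|PH\|^2-\|HP\|^2+\|PHP\|^2\ge(1-2\lambda)\|H\|^2 .
\]
The map $H\mapsto S\odot(MHM)$ on these matrices is therefore injective, and so invertible. At the solution the left side equals $\tr(H'P_{M_WZ})\le\sqrt k\|H\|$. Symmetry follows from uniqueness.

(ii) The first two claims follow from $\|P_{JJ}\|_2\le\tr P_{JJ}\le|J|h$. Let $\bar H=\max_{ij}|H_{ij}|$, so that $\|H\|_2\le D\bar H$. For neighbours $H_{ij}=(P_{M_WZ}+PH+HP-PHP)_{ij}$. This gives $\bar H\le h+3Dh\bar H$, and so $\bar H\lesssim h$. It follows that $\|\tilde P\|_2\le1+D\bar H\lesssim1$, and that each row of $\tilde P$ has norm at most $\sqrt h+\sqrt D\bar H+\sqrt hD\bar H\lesssim\sqrt h$. Also $\|\tilde P\|^2=k+\|MHM\|^2\asymp k$.

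The matrix $\dddot P$ is symmetric and nonnegative with row sums at most one, so $\|\dddot P\|_2\le1$. Its squared row norms lie between $(1-Dh)P_{ii}$ and $P_{ii}$.
\end{proof}

\section{Consistency}\label{app:con}
From here on Assumptions~\ref{a:dep} and~\ref{a:A} are maintained. A random vector $x$ is \emph{local} if each $x_i$ is a function of $(\varepsilon_i,\eta_i)$. We write $x^\circ=x-\E x$.

\begin{lemma}\label{l:lin}
Let $x$ be local with $\|x_i^\circ\|_{L^s}\lesssim1$, where $2\le s\le6$. Then $\|Bx^\circ\|_{L^s}\lesssim\sqrt D\|B\|$ for every fixed matrix $B$. In particular, $\|\var x\|_2\lesssim D$.
\end{lemma}

\begin{proof}
We colour the cases as in \citet{jan04}. A greedy colouring gives at most $D$ classes $J$, none containing two distinct neighbours. Within a class the $x_i$ are independent, so $\|v_J'x^\circ\|_{L^s}\lesssim\|v_J\|$ by the Marcinkiewicz--Zygmund inequality. Summing over the classes gives $\|v'x^\circ\|_{L^s}\lesssim\sqrt D\|v\|$. Apply this to the rows of $B$ and use the triangle inequality in $L^{s/2}$.
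\end{proof}

Consider a multilinear form $f=\sum F_{i_1\dots i_{2m}}x^1_{i_1}\cdots x^{2m}_{i_{2m}}$ with $m\le3$. We call its arguments \emph{slots} and group them in $m$ pairs. For a set of slots $\I$, let $\partial_\I f$ be the array of derivatives with respect to one entry from each slot in $\I$. Different slots count as different arguments, even when they hold the same vector. Put $\nabla_\I=D^{|\I|/2}\partial_\I$.

\begin{lemma}\label{l:wick}
Suppose that $F$ vanishes whenever the two indices of a pair are neighbours, and that the vectors are local with centred entries bounded in $L^{2m}$. Then
\[
\var f\lesssim\sum_{\I\ne\emptyset}\|\E\nabla_\I f\|^2 .
\]
\end{lemma}

\begin{proof}
The Wick products of random variables $Y_a$ are defined by ${:}Y_\emptyset{:}=1$ and
\[
\prod_{a\in\I}Y_a=\sum_{\I'\subset\I}{:}Y_{\I'}{:}\;\E\prod_{a\in\I\setminus\I'}Y_a .
\]
They have mean zero for $\I\neq\emptyset$. Moreover, $\E({:}Y_\I{:}\,{:}Y'_\I{:})$ is a sum over the partitions of the $2|\I|$ variables in which every block contains both a $Y$ and a $Y'$. Each partition contributes the product of the joint cumulants of its blocks \citep[Theorem 3.2 and Proposition 3.8]{lm}. By truncation and dominated convergence this holds whenever all subproducts are integrable.

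Expanding each monomial gives $f-\E f=\sum_{\I\ne\emptyset}f_\I$, with $f_\I=\sum_\iota(\E\partial_\I f)_\iota\,{:}x_\iota{:}$. Here $\iota$ lists one index for each slot in $\I$.

Take two lists at which $\E\partial_\I f$ is nonzero. Within each list, two variables from the same pair are independent. Any subproduct of the $2|\I|$ centred variables thus has at most $2m$ factors, each a single variable or a product of two independent ones. These factors are bounded in $L^{2m}$. The cumulants that occur have order at least two and are unaffected by centring, so by H\"older's inequality they are bounded by a constant. We may set all cumulants that do not occur for such lists to zero.

Now $\E f_\I^2$ is a sum of quadratic forms in $\E\partial_\I f$, one for each partition. Up to the order of the slots, the matrix of such a form is a Kronecker product of one cumulant matrix per block. Consider a block with $a\ge1$ row indices and $b\ge1$ column indices. A cumulant vanishes if its variables split into two independent groups, so the indices must be connected by the neighbour relation. Each row therefore has $\lesssim D^b$ nonzero entries and each column $\lesssim D^a$. By the Schur test the spectral norm is $\lesssim D^{(a+b)/2}$. The product over the blocks is $\lesssim D^{|\I|}$.
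\end{proof}

For $m=1$ the lemma reads
\begin{equation}\label{e:quad}
\var(x'Au)\lesssim D\|A\E u\|^2+D\|A'\E x\|^2+D^2\|A\|^2 .
\end{equation}

\begin{theorem}\label{t:con}
If $\omega/r^2\to0$, then $X'AX/r\to1$ in probability and $\hat\beta-\beta=O_p(\sigma/|r|)$, where $\sigma^2\lesssim\omega$. If $\gamma=0$, then \eqref{e:cons} implies $\omega/r^2\to0$ for $A=\dddot P$, and for $A=\tilde P$ with $\|H\|^2\lesssim k$.
\end{theorem}

\begin{proof}
The forms $X'AX$ and $X'Ae$ have means $r$ and $0$, and variances $\lesssim\omega$ by \eqref{e:quad}. This gives the first claim.

If $\gamma=0$, both matrices have $A\nu=0$ and $\|A\|^2\lesssim k$. For $\tilde P$ we have $\|A\mu\|^2=r$. For $\dddot P$, $\mu$ is constant within judges, so $(A\mu)_i=c_i\mu_i$ with $c_i\in[0,1]$ and $\|A\mu\|^2\le r$. Hence $\omega/r^2\lesssim D/r+D^2k/r^2\to0$.
\end{proof}

\section{Asymptotic normality}\label{app:clt}
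From here on we also maintain Assumption~\ref{a:mom}. A local vector is \emph{$s$-regular} if its mean is $0$, $\mu$ or $\nu$ and its entries are bounded in $L^s$. By Lemma~\ref{l:lin}, such a vector has $\|(Bx)_i\|_{L^s}\lesssim t_i$ for $B\in\{A,A'\}$. Let $\tau_j^2=D\sum_{a\in N_j}t_a^2$. Then
\begin{equation}\label{e:tau}
\tau_j\le D\tb,\qquad\sum_j\tau_j^2\le D\omega,\qquad\sum_jt_j\tau_j\le\omega .
\end{equation}
For $B\in\{A,A'\}$ consider the bilinear forms
\[
g_j=z_j(Bx)_j,\qquad d_j=\sum_{a\in N_j}z_a(Bx)_a\quad\text{or}\quad d_j=\sum_{a,b\in N_j}z_aB_{ab}x_b .
\]

\begin{lemma}\label{l:U}
(i) For $s$-regular vectors, $\|g_j\|_{L^s}\lesssim t_j$ and $\|d_j\|_{L^s}\lesssim\tau_j$.
(ii) Let $m\in\{2,3\}$ and $U=\sum_jg_jd_j^{(2)}\cdots d_j^{(m)}$, where each factor has its own $B$ and its own $2m$-regular vectors. Then $\var U\lesssim(D\tb)^{2m-2}\omega$.
\end{lemma}

\begin{proof}
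(i) Each $z_a$ is independent of the sum that multiplies it. That sum has $L^s$ norm $\lesssim t_a$, where for the second kind of $d_j$ we use $\sum_{b\in N_j}|B_{ab}|\le t_a$. Finally, $\sum_{a\in N_j}t_a\le\tau_j$.

(ii) We apply Lemma~\ref{l:wick}. The $L^{2m}$ norms of $\nabla_zd_j$ and $\nabla_{zx}d_j$ are $\lesssim(D\sum_{a\in N_j}t_a^2)^{1/2}=\tau_j$, and that of $\nabla_xd_j$ is $\lesssim\sum_{a\in N_j}t_a\le\tau_j$. The norm of $\nabla_xg_j$ is $\lesssim t_j$, and those of $\nabla_zg_j$ and $\nabla_{zx}g_j$ are $\lesssim\sqrt Dt_j$.

Fix $\I\ne\emptyset$ and let $F_j$ be $\E\nabla_\I$ of summand $j$. By H\"older's inequality, $\|F_j\|$ is at most the product of the norms of the factors. There are three cases.

First, let $\I$ contain the $z$ slot of $g_j$. Then the $F_j$ have disjoint supports, and
\[
\Big\|\sum_jF_j\Big\|^2\lesssim D\sum_jt_j^2(D\tb)^{2m-2}=(D\tb)^{2m-2}\omega .
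\]

Second, let $\I$ omit that slot but contain another one whose index is confined to $N_j$. Each position of the array is then in the support of at most $D$ of the $F_j$. So $\|\sum_jF_j\|^2\le D\sum_j\|F_j\|^2$, which gives the same bound.

Third, let $\I$ contain only $x$ slots with an unrestricted index, and choose one. The scaled derivative of its factor is $B'$ applied to $\sqrt Dz_{N_j}$, or to $\sqrt Dz_{\{j\}}$ if the factor is $g_j$. We take $B'$ out of the sum over $j$, at the price of $\|B\|_2\le\tb$. The remaining vectors have norms $\lesssim D$ and $\lesssim\sqrt D$, and the supports are as in the second and the first case. The two bounds are
\[
\tb^2D\sum_jt_j^2D^2(D\tb)^{2m-4}\qquad\text{and}\qquad\tb^2\sum_jD\tau_j^2(D\tb)^{2m-4}.
\]
Both are at most $(D\tb)^{2m-2}\omega$ by \eqref{e:tau}.
\end{proof}

\begin{theorem}\label{t:clt}
Under Assumptions~\ref{a:dep} to~\ref{a:mom}, $\delta\to0$ implies $T/\sigma\tod N(0,1)$.
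\end{theorem}

\begin{proof}
Rescale $A$ so that $\sigma=1$. This leaves $\delta$ unchanged. We have $T=\sum_jG_j$ with $G_j=\varepsilon_j(A'X)_j+\eta_j(A\nu)_j$. Setting the errors of the cases in $N_j$ to zero changes $T$ into $T-R_j$, where
\[
R_j=\sum_{a\in N_j}\big[\varepsilon_a(A'X)_a+\eta_a(Ae)_a\big]-\sum_{a,b\in N_j}\eta_aA_{ab}\varepsilon_b .
\]
The pair $(\varepsilon_j,\eta_j)$ is independent of $((A'X)_j,T-R_j)$, so
\begin{equation}\label{e:stein}
\E(G_j\mid T-R_j)=0 .
\end{equation}
Let $U_m=\sum_jG_jR_j^{m-1}$. By \eqref{e:stein}, Lemma~\ref{l:U} and \eqref{e:tau},
\begin{equation}\label{e:U2}
\E U_2=1,\qquad\var U_2\lesssim\delta,\qquad\sum_j\E|G_jR_j^3|\lesssim\delta .
\end{equation}

With four moments $U_3$ need not have a variance, so we interpolate as in the Riesz--Thorin theorem. For complex $\zeta$ with $0\le\operatorname{Re}\zeta\le1$, replace each error $\xi\in\{\varepsilon_i,\eta_i\}$ in $U_3$ by $\operatorname{sgn}(\xi)|\xi|^{(4-2\zeta)/3}$ minus its mean, keeping $\mu$ and $\nu$. Call the result $U_3(\zeta)$, so that $U_3(1/2)=U_3$. For real $\theta$ put
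\[
\Phi(\zeta)=\E\big[(U_3(\zeta)-\E U_3(\zeta))\exp(\ii\theta T)\big].
\]
The new errors are $\lesssim1+|\xi|^{4/3}$, which is in $L^3$. Each monomial of $U_3(\zeta)$ has three factors, each a product of at most two independent errors. By dominated convergence $\Phi$ is thus bounded and continuous on the strip and analytic inside it.

Split the vectors into real and imaginary parts. On $\operatorname{Re}\zeta=0$ these are $3$-regular, so Lemma~\ref{l:U}(i) gives $|\Phi|\lesssim\sum_jt_j\tau_j^2\le D\tb\omega$. On $\operatorname{Re}\zeta=1$ they are $6$-regular, so Lemma~\ref{l:U}(ii) gives $|\Phi|\lesssim(D\tb)^2\sqrt\omega$. By Hadamard's three lines theorem, $|\Phi(1/2)|$ is at most the geometric mean of these bounds. That is,
\begin{equation}\label{e:U3}
\big|\E[(U_3-\E U_3)\exp(\ii\theta T)]\big|\lesssim\delta^{3/4}.
\end{equation}

Let $\varphi$ be the characteristic function of $T$ and let $c=\E U_3$. By \eqref{e:stein}, a Taylor expansion, \eqref{e:U2} and \eqref{e:U3},
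\begin{align*}
\varphi'(\theta)&=\ii\E\Big[\exp(\ii\theta T)\sum_jG_j\big(1-\exp(-\ii\theta R_j)\big)\Big]\\
&=\E\big[\exp(\ii\theta T)(-\theta U_2+\ii\theta^2U_3/2)\big]+O(|\theta|^3\delta)\\
&=(-\theta+\ii c\theta^2/2)\varphi(\theta)+O(|\theta|\delta^{1/2}+\theta^2\delta^{3/4}+|\theta|^3\delta).
\end{align*}
Multiply by $\exp(\theta^2/2-\ii c\theta^3/6)$, whose modulus does not depend on $c$, and integrate. This gives $|\varphi(\theta)|\to\exp(-\theta^2/2)$ for every $\theta$.

Since $\E T=0$ and $\E T^2=1$, the sequence is tight and each subsequential limit $Y$ has mean zero. For an independent copy $Y'$, the difference $Y-Y'$ has characteristic function $\exp(-\theta^2)$. Cram\'er's decomposition theorem states that independent variables with a normal sum are normal. Hence $Y\sim N(0,1)$.
\end{proof}

\section{Variance estimation}\label{app:var}
We now add Assumption~\ref{a:lo}, so that $\|Q_\kappa\|_2\lesssim1$. The difficulty is that $Q_{ipq}$ depends on three neighbourhoods that may overlap. We separate their contributions by taking differences. For lists $\iota$ and $\kappa$ of total length at most three, define
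\[
\Delta_{\iota|\kappa}=\sum_{\iota'\subset\iota}(-1)^{|\iota|-|\iota'|}Q_{\kappa\iota'},\qquad\text{so that}\qquad Q_{\kappa\iota}=\sum_{\iota'\subset\iota}\Delta_{\iota'|\kappa}.
\]
The sums run over the $2^{|\iota|}$ sublists, $Q_\emptyset=0$, and we omit an empty $\kappa$.

\begin{lemma}\label{l:diff}
Fix $\kappa$ and let $\iota$ run over all lists of length $s$. For all vectors $v$ and $v_\iota$,
\[
\sum_\iota\|\Delta_{\iota|\kappa}v\|^2\lesssim D^s\|v\|^2,\qquad
\Big\|\sum_\iota\Delta_{\iota|\kappa}v_\iota\Big\|^2\lesssim D^s\sum_\iota\|(v_\iota)_{N_{\kappa\iota}}\|^2 .
\]
\end{lemma}

\begin{proof}
We prove the first bound by induction on $s$, for all $\kappa$ at once. The case $s=0$ is clear. Let $s\ge1$. Since $Q_{\kappa\iota'}MQ_\kappa=Q_\kappa$, we have $\Delta_{\iota|\kappa}MQ_\kappa=0$. We may thus replace $v$ by $\tilde v=v-MQ_\kappa v$, which vanishes on $N_\kappa$ and has norm $\lesssim\|v\|$.

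Only the entries of $\tilde v$ in $N_\iota$ matter. By inclusion and exclusion, $\tilde v_{N_\iota}$ is a signed sum of vectors $\tilde v_{J(\iota_0)}$. Here $\iota_0$ is a nonempty sublist of $\iota$ and $J(\iota_0)$ is the intersection of its neighbourhoods. Fix the positions and the values of $\iota_0$. Then $\Delta_{\iota|\kappa}$ is a signed sum of differences in the remaining indices, with bases $\kappa\iota'$ for $\iota'\subset\iota_0$. By induction, the sum of $\|\Delta_{\iota|\kappa}\tilde v_{J(\iota_0)}\|^2$ over the remaining indices is $\lesssim D^{s-|\iota_0|}\|\tilde v_{J(\iota_0)}\|^2$. A case lies in $J(\iota_0)$ for at most $D^{|\iota_0|}$ values of $\iota_0$, which completes the induction.

The second bound is the adjoint of the first, because $\Delta_{\iota|\kappa}$ is symmetric and supported on $N_{\kappa\iota}\times N_{\kappa\iota}$.
\end{proof}

We need a version for derivatives. Let $v_\iota$ be multilinear in a number of slots. Suppose that $s$ of these are \emph{pinned}, meaning that each enters $v_\iota$ only through the entry given by the corresponding element of $\iota$. Define $\nabla^*_\I$ as $\nabla_\I$, except that differentiating a pinned slot just replaces its entry by one. Then
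\begin{equation}\label{e:pin}
\Big\|\nabla_\I\sum_\iota\Delta_{\iota|\kappa}v_\iota\Big\|^2\lesssim D^s\sum_\iota\big\|\nabla_\I^*(v_\iota)_{N_{\kappa\iota}}\big\|^2 ,
\end{equation}
and the same holds with $\E$ in front of both derivatives. To see this, suppose that $\I$ contains $s_0$ pinned slots. A position in the derivative array fixes $s_0$ elements of $\iota$, and $\Delta_{\iota|\kappa}$ is a signed sum of differences in the others. Lemma~\ref{l:diff} then gives a factor $D^{s-s_0}$, and the scaling of $\nabla_\I$ gives $D^{s_0}$.

Write $\size{v}_s=\max_\I\|\nabla_\I^*v\|_{L^s}$, where $\I$ may be empty. H\"older's inequality applies to products over different slots. For a $4$-regular vector, a pinned entry has $\size{x_i}_4\lesssim1$, and an unpinned slot has $\size{Bx}_4\lesssim\|B\E x\|+\sqrt D\|B\|$ by Lemma~\ref{l:lin}.

\begin{theorem}\label{t:var}
Let $x,u,z,w$ be $4$-regular and define
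\[
V[x,u,z,w]=\sum_{p,q}z_pA_{pq}w_q\;x'(K^{pq}+L^{pq})u .
\]
Under Assumptions~\ref{a:dep} to~\ref{a:lo}, $\E V=\cov(x'Au,z'Aw)$ and $\var V\lesssim D^2\tb^2\omega$.
\end{theorem}

\begin{proof}
The vectors $MQ_\kappa v$ and $v$ agree on $N_\kappa$, and $M\E x=M\E u=0$. Therefore
\begin{align}
K^{pq}_{ij}&=A_{ij}\quad\text{if }j\in N_{ipq}, & K^{pq}\E u&=0,\label{e:K}\\
L^{pq}_{ij}&=A_{ij}-K^{pq}_{ij}\quad\text{if }i\in N_{jpq}, & (\E x)'L^{pq}&=0.\label{e:L}
\end{align}
By \eqref{e:L}, $A-K^{pq}-L^{pq}$ vanishes on neighbours and on the rows in $N_{pq}$. By \eqref{e:K}, the columns in $N_{pq}$ of $A-K^{pq}$ vanish, and hence so do those of $L^{pq}$. Thus $x'(A-K^{pq}-L^{pq})u$ is independent of $(z_p,w_q)$ and has mean $(\E x)'A\E u=\E(x'Au)$. This proves the first claim.

Write $V=V_1+V_2$ for the parts with $K^{pq}$ and $L^{pq}$. Both matrices vanish on neighbours, so Lemma~\ref{l:wick} applies with the pairs $(x,u)$ and $(z,w)$. It remains to show that $\|\E\nabla_\I V_1\|^2$ and $\|\E\nabla_\I V_2\|^2$ are $\lesssim\Theta=D^2\tb^2\omega$ for $\I\ne\emptyset$.

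We use three families of weights, in which the slots with a displayed entry are pinned:
\[
b_p=z_p(Aw)_p,\qquad b_q=(A'z)_qw_q,\qquad b_{pq}=z_pA_{pq}w_q .
\]
Their sizes $\size{\cdot}_2$ are $\lesssim t_p$, $t_q$ and $|A_{pq}|$. For $\iota$ of type $p$, $q$ or $pq$ we thus have
\begin{equation}\label{e:w}
D^{|\iota|}\sum_\iota\size{b_\iota}_2^2\lesssim\omega,\qquad
\sum_i\|(a_i)_{N_{i\iota}}\|^2\lesssim\tb^2,\qquad
\size{(A'x)_{N_\iota}}_4^2\lesssim D\tb^2 .
\end{equation}
The second bound holds because $a_i$ vanishes on $N_i$ and each column of $A$ has squared norm at most $\tb^2/D$.

\emph{Step 1: $V_1$ with $u\notin\I$.}
By \eqref{e:K} we may replace $u$ by $u^\circ$. If $j\notin N_{ipq}$, then $u_j^\circ$ is independent of $(x_i,z_p,w_q)$, and its term has expectation zero whatever the coefficient. So by \eqref{e:K},
\begin{equation}\label{e:s1}
\E\nabla_\I V_1=\E\nabla_\I\big[(x'Au^\circ)(z'Aw)\big].
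\end{equation}
This is zero if $\I$ contains $z$ and $w$.

If $|\I|=1$, it is $\sqrt DA$ or $\sqrt DA'$ times the covariance of a regular vector with one of the two bilinear forms. By Lemma~\ref{l:lin} and \eqref{e:quad} this covariance has squared norm $\lesssim D\omega$, which gives $\Theta$.

If $\I=\{x,z\}$, it is $DA\cov(u,w)A'$, with squared norm $\lesssim D^4\tb^2\|A\|^2\le\Theta$. The case $\I=\{x,w\}$ is the same.

\emph{Step 2: $V_1$ with $u\in\I$.}
We have $\nabla_uV_1=\sqrt DM\sum_{i,p,q}Q_{ipq}a_ix_ib_{pq}$. Drop $M$, which does not increase norms, and expand $Q_{ipq}$ in differences. Since $Q_ia_i=0$, this leaves the six sums
\[
\sum_\iota\Delta_\iota\,b_\iota A'x\qquad\text{and}\qquad\sum_{i,\iota}\Delta_{i\iota}\,x_ib_\iota a_i ,
\]
with $\iota$ of type $p$, $q$ or $pq$. By \eqref{e:pin} and \eqref{e:w} their contributions are at most constants times
\[
D\cdot D^{|\iota|}\sum_\iota\size{b_\iota}_2^2\,D\tb^2\lesssim\Theta\qquad\text{and}\qquad D\cdot D^{1+|\iota|}\sum_\iota\size{b_\iota}_2^2\,\tb^2\lesssim\Theta .
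\]

\emph{Step 3: $V_2$ with $x\notin\I$.}
The argument for \eqref{e:s1}, now with \eqref{e:L}, gives
\[
\E\nabla_\I V_2=\E\nabla_\I\big[((x^\circ)'Au)(z'Aw)\big]-\E\nabla_\I V_1[x^\circ,u,z,w].
\]
The first term is bounded as in Step 1, with $x$ and $u$ interchanged. The second is covered by Steps 1 and 2, as $x^\circ$ is regular.

\emph{Step 4: $V_2$ with $x\in\I$.}
We have $\nabla_xV_2=\sqrt DM\sum_{j,p,q}Q_{jpq}(A-K^{pq})_{\cdot j}u_jb_{pq}$. The part with $A$ is bounded as in Step 2, with columns in place of rows. In the part with $K^{pq}$ we drop $M$ and expand $Q_{jpq}$ in differences. Let $K^\iota$ have rows $a_i'Q_{i\iota}M$. By \eqref{e:w}, $\|K^\iota\|\lesssim\tb$. As $K^\iota\E u=0$, it follows that $\size{K^\iota u}_4^2\lesssim D\tb^2$. There are three kinds of terms.

(a) The differences that involve $j$ give $\sum_{j,\iota}\Delta_{j\iota}u_j(Y_\iota)_{\cdot j}$. Here $\iota$ is a possibly empty sublist of $(p,q)$, and $Y_\iota$ is the sum of $b_{pq}K^{pq}$ over those of $p,q$ that are not in $\iota$. We apply \eqref{e:pin} and remove $u_j$ by the Cauchy--Schwarz inequality. The contribution is $\lesssim D^{2+|\iota|}\sum_\iota\size{Y_\iota}_2^2$.

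Next we expand $Q_{ipq}$ with base $i\iota$. The transpose of row $i$ of $Y_\iota$ becomes a sum of at most four terms $M\sum_{\iota'}\Delta_{\iota'|i\iota}b_{\iota\iota'}a_i$, one for each type of sublist $\iota'$ of the indices not in $\iota$. The term with $\iota\iota'$ empty vanishes. We apply \eqref{e:pin} to each row and each realisation, sum over $i$ and take expectations. By \eqref{e:w} each type contributes
\[
\lesssim D^{2+|\iota|+|\iota'|}\sum_{\iota,\iota'}\size{b_{\iota\iota'}}_2^2\,\tb^2\lesssim\Theta .
\]

(b) The difference $\Delta_{pq}$ gives $\sum_{p,q}\Delta_{pq}b_{pq}K^{pq}u$. In the term with $\Delta_p$ we write $K^{pq}=K^p+(K^{pq}-K^p)$, and likewise for $\Delta_q$. The first parts give $\sum_p\Delta_pb_pK^pu$ and $\sum_q\Delta_qb_qK^qu$. By \eqref{e:pin} each of these three sums contributes $\lesssim D^{1+|\iota|}\sum_\iota\size{b_\iota}_2^2D\tb^2\lesssim\Theta$.

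(c) What remains is $\sum_p\Delta_pv_p$ and its counterpart for $q$, which is treated in the same way. Entry $i$ of $v_p$ is
\[
v_{p,i}=z_p\sum_qA_{pq}w_q\,\big(a_i'\Delta_{q|ip}Mu\big).
\]
Let $f_q=\|\Delta_{q|ip}a_i\|$. Then $Df_q^2\lesssim t_i^2$, and Lemma~\ref{l:diff} gives $\sum_qf_q^2\lesssim t_i^2$. The factor in parentheses has mean zero and size $\size{\cdot}_4\lesssim\sqrt Df_q$. Hence an expected derivative $\E\nabla^*v_{p,i}$ has squared norm $\lesssim D(\sum_q|A_{pq}|f_q)^2$ if $w$ is not differentiated, and $\lesssim D^2\sum_qA_{pq}^2f_q^2$ if it is. Both are $\lesssim t_p^2t_i^2$. By \eqref{e:pin} the contribution is $\lesssim D^2\sum_p\sum_{i\in N_p}t_p^2t_i^2\le\Theta$.
\end{proof}

Steps 1 and 2 use only that $M$ is an orthogonal projection that satisfies Assumption~\ref{a:lo} and $M\E u=0$. If $\nu=0$, they apply to $V_1[X,e,X,e]$ with $M=I$, which is \eqref{e:V0}. Its mean is $\sigma^2$ by \eqref{e:s1} with $\I=\emptyset$. Together with Theorem~\ref{t:clt} this proves the last claim of Section~\ref{s:dc}.

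\section{Tests and confidence intervals}\label{app:inf}
\begin{lemma}
Under Assumptions~\ref{a:dep} to~\ref{a:mom} and~\ref{a:prim}, the bound \eqref{e:prim} holds, and each condition in \eqref{e:rates} implies $\delta\to0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:ex}, $\tb\lesssim1$ and $\omega\lesssim D\rho+D^2k$. Condition on the $\sigma$-field of Assumption~\ref{a:prim}, and let $\bar X$ and $\bar e$ be the conditional means of $X$ and $e$. Then $T$ is a constant plus a linear form and a quadratic form in independent centred pairs. The quadratic form has no diagonal terms, so the two are uncorrelated. Their conditional variances are $\gtrsim\|A\bar X\|^2+\|A\bar e\|^2$ and $\gtrsim\|A\|^2$.

Taking expectations and using Jensen's inequality gives $\sigma^2\gtrsim\rho+k$, and hence \eqref{e:prim}. The right side of \eqref{e:prim} is at most $D^4/(\rho+k)$. If $\rho\gtrsim n$, it is $\lesssim D^3/n$, because $Dk\le Dhn\le n$.
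\end{proof}

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:dep} to~\ref{a:lo}, $\hat V(\beta)$ satisfies \eqref{e:r1}. If $\delta\to0$, the score statistic satisfies \eqref{e:r2}. If also $\omega/r^2\to0$, the $t$-statistic satisfies \eqref{e:r3}.
\end{theorem}

\begin{proof}
Since $\hat V(\beta)=V[X,e,X,e]$, Theorem~\ref{t:var} gives \eqref{e:r1}. Theorem~\ref{t:clt} and Slutsky's lemma then give \eqref{e:r2}. For the last claim,
\[
\hat V(\hat\beta)=\hat V(\beta)-(\hat\beta-\beta)\big(V[X,X,X,e]+V[X,e,X,X]\big)+(\hat\beta-\beta)^2V[X,X,X,X].
\]
By Theorem~\ref{t:var} and \eqref{e:quad}, the two coefficients are $O_p(\sigma\sqrt\omega+\sigma^2\sqrt\delta)$ and $O_p(\omega+\sigma^2\sqrt\delta)$. By Theorem~\ref{t:con}, $\hat\beta-\beta=O_p(\sigma/|r|)=o_p(1)$. Hence $\hat V(\hat\beta)/\sigma^2=1+O_p(\sqrt\delta+\sqrt\omega/|r|)$. As $X'AX(\hat\beta-\beta)=T$, \eqref{e:r3} follows.
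\end{proof}

\end{appendices}
\end{document}
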